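# JOINT AUDITS HAVE A CRITICAL ORDER: SHARP LIMITS FOR EVERY VOTING THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A voting rule can violate demographic parity even when every set of $d$ agents behaves identically in both groups. The worst-case gap of the $k$-of-$m$ rule is known exactly for $d=1$. We determine its limit as $m\to\infty$ for every threshold, uniformly in the audit order and the tolerance. The governing scale is $D=2\sqrt{k(m-k+1)}$. All thresholds with $k\to\infty$ and $m-k\to\infty$ share one limiting curve in $d/D$, and exact audits drive their gap to zero if and only if $d\ge(1-o(1))D$. At order $D/\sqrt2$ their gap tends to $1-1/\sqrt2$. Beyond order $D$, we give finite upper and lower bounds with the same explicit exponent. These results determine the leading constant in the approximate degree of every threshold function, at every fixed or vanishing error. The theorems of Paturi and de Wolf give this degree up to constant factors.

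## 1 INTRODUCTION

An auditor who distrusts individual approval rates can inspect several agents at once. An exact audit of order $d$ checks that every $d$ agents have the same joint action law in both groups. Order $m$ removes all disparity from a committee of $m$ agents, but it amounts to checking the entire law.

Three agents show what a lower order can miss. Let their votes be uniform on the even-weight vectors in one group and on the odd-weight vectors in the other. Every pair of votes is uniform in both groups, yet majority approves three quarters of the first group and one quarter of the second.

Anonymous (2027) solved the first-order problem. If each agent's rate gap is at most $\varepsilon$, then $h_k(\mathbf z)=\mathbf 1\{\sum_i z_i\ge k\}$ has worst-case gap

$$\min\{1,\,1-\beta_k+m\varepsilon\beta_k\},\qquad \beta_k=1/\max\{k,m-k+1\}.\tag{1}$$

That paper also shows that pairwise audits do not help odd majority, and it computes higher orders numerically for three and five agents. Since (1) tends to one as $m$ grows, large committees need higher orders. We determine how high.

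- **Limiting curves.** We identify the limiting worst-case gap for every threshold, order and tolerance (Theorem 1). Away from the extreme thresholds there is a single curve. Under exact audits it reaches zero at order $D=2\sqrt{k(m-k+1)}$ (Proposition 2).
- **Exact decay exponent.** Above $D$, we bound the gap on both sides, for every finite committee, with one explicit exponent (Theorem 2).
- **Sharp audit cost.** For every fixed or vanishing disparity budget, we determine the least sufficient order up to a factor $1+o(1)$ (Corollary 1).

For example, a rule that requires one tenth of the votes becomes asymptotically fair at order $0.6m$, and at no smaller fraction of $m$. Majority requires order $(1-o(1))m$.

## 2 RELATED WORK

**Composition and moment matching.** Dwork & Ilvento (2019) showed that fairness can fail under composition. Anonymous (2027) proved (1) and expressed the gap under general moment audits as a regularized approximation error. Proposition 1 is a variant of that duality. At zero tolerance, the same duality underlies approximate inclusion–exclusion (Linial & Nisan, 1990; Kahn et al., 1996; Sherstov, 2008) and bounded indistinguishability (Bogdanov et al., 2016).

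**Approximate degree.** Let $\deg_\delta(h)$ be the least degree of a polynomial within $\delta$ of $h$ on the cube. Building on Paturi (1992), Nisan & Szegedy (1994), Buhrman et al. (1999) and Sherstov (2008), de Wolf (2008) proved

$$\deg_\delta(h_k)=\Theta\big(D+\sqrt{m\log(1/\delta)}\big),\qquad 2^{-m}\le\delta\le1/3.\tag{2}$$

To our knowledge, this is the best previous estimate covering all thresholds. Its unspecified constants leave open the existence of a limiting gap, the location of the critical order, and the decay exponent. For AND, Bogdanov et al. (2019) bound the error from below by a binomial tail, which already has the correct exponent. Our lower bound in Theorem 2 adapts their parity-times-a-square witness to all thresholds.

**Spectral methods and discrete approximation.** Aaronson et al. (2021) bound approximate degree using a commutator with the cube's adjacency matrix. The resulting quantity, spectral sensitivity, equals $D/2$ for $h_k$ (Mittal et al., 2021). We iterate that commutator to recover the full local frequency band of an approximant. Hahn polynomials have been used for symmetric indistinguishability by Williamson (2026). Our scaling agrees with the zero distribution of extremal polynomials on a grid (Rakhmanov, 1996; Kuijlaars, 2023): the condition $d=D$ places the threshold at the edge of the saturated region. Passing from polynomials to entire functions goes back to Bernstein, and Eremenko & Yuditskii (2007) did so for the sign function on two intervals. Here the limiting problem remains discrete.

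## 3 SETTING AND SHARP LIMITS AT EVERY ORDER

Let $P_0,P_1$ be the two groups' action laws on $\{0,1\}^m$, and let $\mathcal P_d$ be the polynomials of degree at most $d$ on this cube. Write $\operatorname{osc}f=\sup f-\inf f$. Logarithms are natural. Throughout,

$$N=m+1,\qquad \kappa=\min\{k,N-k\},\qquad D=2\sqrt{k(N-k)},$$

so that $D\le N$ and $2\kappa N\le D^2\le4\kappa N$.

**Definition 1 (Worst-case gap at order $d$).** A pair of laws passes the order-$d$ audit with tolerance $\varepsilon\in[0,1]$ if

$$|\mathbb E_{P_1}p-\mathbb E_{P_0}p|\le\varepsilon\operatorname{osc}p\qquad\text{for all }p\in\mathcal P_d.$$

For $h:\{0,1\}^m\to[0,1]$, let $\mathcal V^d_\varepsilon(h)$ be the maximum of $|\mathbb E_{P_1}h-\mathbb E_{P_0}h|$ over all passing pairs.

For $d=1$, the audit says exactly that each agent's rate gap is at most $\varepsilon$, so $\mathcal V^1_\varepsilon(h_k)$ is (1). For $\varepsilon=0$, it says that all moments through order $d$ match.

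**Proposition 1 (Dual form).** *For every $h$,*

$$\mathcal V^d_\varepsilon(h)=\min_{p\in\mathcal P_d}\{\operatorname{osc}(h-p)+\varepsilon\operatorname{osc}p\}.\tag{3}$$

*For a threshold, $p$ can be taken to be a polynomial in the vote count, and*

$$(1-\varepsilon)\mathcal V^d_0(h_k)\le\mathcal V^d_\varepsilon(h_k)-\varepsilon\le(1+\varepsilon)\mathcal V^d_0(h_k).\tag{4}$$

**The limiting problems.** Let $B_\sigma$ be the bounded real functions on $\mathbb R$ that extend to entire functions of exponential type at most $\sigma$. There is one problem for each possible limit $\ell$ of $\kappa$.

| | Nodes $X$ | Target $H(t)$ | Type $\sigma$ | Range of $s$ |
|---|---|---|---|---|
| $\ell=1,2,\dots$ | $\{\pm\sqrt x:x=0,1,\dots\}$ | $\mathbf 1\{t^2\ge\ell\}$ | $4s\sqrt\ell$ | $[0,\infty)$ |
| $\ell=\infty$ | $\mathbb Z+\frac12$ | $\mathbf 1\{t>0\}$ | $2\arcsin s$ | $[0,1)$ |

Define

$$\Phi_\ell(s,\varepsilon)=\inf_{F\in B_\sigma}C_\varepsilon(F),\qquad C_\varepsilon(F)=\operatorname{osc}_X(H-F)+\varepsilon\operatorname{osc}_XF,\tag{5}$$

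and put $\Phi_\infty(s,\varepsilon)=\varepsilon$ for $s\ge1$.

**Theorem 1 (Every threshold, order and tolerance).** *Let $m\to\infty$ and $\kappa\to\ell\in\{1,2,\dots,\infty\}$. Then, uniformly in $d\ge0$ and $\varepsilon\in[0,1]$,*

$$\boxed{\mathcal V^d_\varepsilon(h_k)=\Phi_\ell\!\left(\frac{d}{2\sqrt{k(m-k+1)}},\ \varepsilon\right)+o(1).}\tag{6}$$

*Each $\Phi_\ell$ is continuous, and the infimum in (5) is attained.*

*Proof sketch.* Suppose $\ell=\infty$. Iterated commutators show that, near the threshold, a polynomial bounded on the vote counts has no limiting frequency above $2\arcsin(d/D)$. Conversely, a convexity argument replaces any competitor in (5) by one that flattens at infinity, and a spectral projection turns that competitor into a polynomial. Finite $\ell$ uses a trigonometric substitution. The full proof is in Appendices B and C.

**Proposition 2 (The critical order).** *For $0\le s\le1$,*

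$$\frac1\pi\arccos s\le\Phi_\infty(s,0)\le\frac2\pi\arccos s.\tag{7}$$

*Hence, when $\kappa\to\infty$, we have $\mathcal V_0^d(h_k)\to0$ if and only if $\liminf d/D\ge1$. Moreover,*

$$\Phi_\infty\big(\tfrac1{\sqrt2},0\big)=1-\tfrac1{\sqrt2},\qquad \Phi_\infty(s,0)\sim\frac{2\mathscr C}{\pi}\arccos s\quad(s\uparrow1),\tag{8}$$

*where $\mathscr C=\sup\{g(0):g\in B_\pi,\ \|g\|_{L^1}\le1\}$.*

The constant $\mathscr C=0.5409288\ldots$ was computed by Hörmander & Bernhardsson (1993).

## 4 COMPUTING THE COST OF A SUFFICIENT AUDIT

Small budgets require the rate at which the gap decays. For $D\le t\le N$, define

$$I(t)=\int_D^t\gamma(u)\,\mathrm du,\qquad \gamma(u)=\operatorname{artanh}\sqrt{\frac{u^2-D^2}{N^2-D^2}},\tag{9}$$

with $I(N)=0$ if $D=N$.

**Theorem 2 (The exponent above the critical order).** *Let $n=d+1$ satisfy $D\le n\le m$. Then*

$$2^{-29}\Big(\frac N{n^2}\Big)^{7}e^{-I(n)}\le\mathcal V^d_0(h_k)\le e^{-I(n)}.\tag{10}$$

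The prefactor depends only on $n^2/N$, so no power of $m$ is lost when $n$ is of order $\sqrt m$. By (4), the same exponent governs $\mathcal V^d_\varepsilon(h_k)-\varepsilon$ for each fixed $\varepsilon<1$. Appendix D contains the proof.

For a budget $\rho\in(0,1)$, let $d_\rho$ be the least $d$ with $\mathcal V^d_0(h_k)\le\rho$. By (3), $d_\rho=\deg_{\rho/2}(h_k)$.

**Corollary 1 (The least sufficient order).** *Let $m\to\infty$.*

*(a) If $\rho$ is fixed and $\kappa\to\ell$, then $d_\rho/D$ converges to the unique solution $s$ of $\Phi_\ell(s,0)=\rho$.*

*(b) If $\rho\to0$ at any rate, then, uniformly in $k$,*

$$d_\rho=(1+o(1))\,t_\rho,\qquad t_\rho=\max\{t\in[D,N]:I(t)\le\log(1/\rho)\}.\tag{11}$$

In particular, the two terms of (2) have the following exact constants as $\rho\to0$:

$$d_\rho\sim\begin{cases}2\sqrt{k(m-k+1)},&\log(1/\rho)\ll\kappa,\\[2pt] \sqrt{2m\log(1/\rho)},&\kappa\ll\log(1/\rho)\ll m.\end{cases}\tag{12}$$

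At the fixed budget $\rho=1-1/\sqrt2$, majority has $d_\rho\sim m/\sqrt2$.

## 5 DISCUSSION AND LIMITATIONS

When both $k$ and $m-k$ are large, every fixed fraction of the critical order leaves a gap bounded away from zero. Theorem 1 gives no convergence rate. For $d=o(D)$ it says only that the gap tends to one, so (1) remains the finer statement at $d=1$. The curves $\Phi_\ell$ are values of extremal problems, and we do not have a closed form for general $s$. For $d\ge2$ and $\varepsilon>0$, Definition 1 requires more than a tolerance of $\varepsilon$ on each monomial separately. The two requirements coincide for exact audits.

## A DUALITY AND TWO CLASSICAL OPERATORS

*Proof of Proposition 1.* The differences $\mu=P_1-P_0$ form a symmetric compact convex set on which $\max_\mu\langle\mu,f\rangle=\operatorname{osc}f$. The infimum of $\langle\mu,h-p\rangle+\varepsilon\operatorname{osc}p$ over $p\in\mathcal P_d$ is $\langle\mu,h\rangle$ if the pair passes the audit, and $-\infty$ otherwise. The minimax theorem gives (3). The minimum is attained because the objective is polyhedral and nonnegative.

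For a threshold, averaging $p$ over permutations does not increase the objective. The average is a polynomial of degree at most $d$ in the count. Finally, $|\operatorname{osc}p-1|\le\operatorname{osc}(h_k-p)$ gives (4). □

The same argument proves (4) for $\Phi_\ell$. Since $1-h_k(\mathbf 1-\mathbf z)=h_{N-k}(\mathbf z)$, **we assume from now on that $k=\kappa\le N/2$**. We work on $\{0,\dots,m\}$ with the counting inner product and write

$$h(x)=\mathbf 1\{x\ge k\},\qquad a_x=\sqrt{x(N-x)},\qquad\nabla f(x)=f(x)-f(x-1).$$

Thus $a_0=a_N=0$ and $a_k=D/2$.

**The adjacency operator.** In the orthonormal basis of normalized Hamming-layer indicators, the cube's adjacency matrix acts on symmetric functions by

$$Jf(x)=a_xf(x-1)+a_{x+1}f(x+1).$$

The normalized sum of the degree-$j$ Walsh characters gives a unit eigenvector $v_\lambda$ with eigenvalue $\lambda=m-2j$. It satisfies

$$v_\lambda(0)=\sqrt{2^{-m}\tbinom mj},\qquad v_{-\lambda}(x)=(-1)^xv_\lambda(x).$$

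Multiplication by a polynomial $p$ of degree at most $d$ changes Walsh degree by at most $d$. Hence

$$\langle v_\lambda,p\,v_\nu\rangle=0\qquad\text{if }|\lambda-\nu|>2d.\tag{13}$$

**The difference operator.** Let

$$Lf(x)=a_x^2\nabla f(x)-a_{x+1}^2\nabla f(x+1),\qquad\text{so that}\qquad\langle f,Lg\rangle=\sum_{x=1}^ma_x^2\nabla f(x)\nabla g(x).$$

This operator is symmetric and maps $x^j$ to $j(j+1)x^j$ plus lower terms. The orthonormal polynomials $q_0,\dots,q_m$, taken with positive leading coefficients, therefore satisfy $Lq_j=j(j+1)q_j$. It follows that

$$u_j(x)=\frac{a_x\nabla q_j(x)}{\sqrt{j(j+1)}},\qquad1\le j,x\le m,$$

is an orthogonal matrix, and that $\langle h,q_j\rangle=a_ku_j(k)/\sqrt{j(j+1)}$ for $j\ge1$. Let $\Pi_d$ be the orthogonal projection onto degrees at most $d$. Then

$$\mathcal V^d_0(h_k)\le2\|h-\Pi_dh\|_2\le\frac D{d+1}\Big(\sum_{j>d}u_j(k)^2\Big)^{1/2}\le\frac D{d+1}.\tag{14}$$

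## B THE LIMITING PROBLEMS

We use standard facts about exponential type (Boas, 1954). A bounded continuous real function lies in $B_\sigma$ exactly when its distributional Fourier transform is supported in $[-\sigma,\sigma]$. Such a function satisfies $|F(z)|\le\|F\|_\infty e^{\sigma|\operatorname{Im}z|}$. It also satisfies Bernstein's inequality $\|F'\|\le\sigma\|F\|$, in both $L^\infty$ and $L^1$. In particular, $B_0$ consists of constants and $\Phi_\ell(0,\varepsilon)=1$.

**Interpolation.** Suppose a bounded real sequence has the form $f(x)=\langle T,e^{ix\theta}\rangle$, where $T$ is a distribution on the circle supported in $[-\sigma,\sigma]$ and $\sigma<\pi$. Choose an even smooth cutoff $\chi$ supported in $(-\pi,\pi)$ and equal to one near $[-\sigma,\sigma]$. Let $K$ be its inverse Fourier transform, a real Schwartz function. Then

$$F(t)=\langle T,\chi(\theta)e^{i(t-1/2)\theta}\rangle=\sum_xf(x)K(t-\tfrac12-x)\tag{15}$$

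lies in $B_\sigma$ and satisfies $F(x+\frac12)=f(x)$. It is integrable if $f$ is summable.

### B.1 Regular competitors and dual witnesses

Fix $\ell$ and $\sigma>0$. Let $\mathcal S_\sigma$ be the real Schwartz functions whose Fourier transforms have compact support inside $(-\sigma,\sigma)$. Every $f\in B_\sigma$ is the pointwise limit of a uniformly bounded sequence in $\mathcal S_\sigma$, namely

$$f_n(t)=f\big((1-2/n)t\big)\,\omega(t/n),\qquad n\ge3,\tag{16}$$

where $\omega\in\mathcal S_\sigma$ and $\omega(0)=1$.

For finite $\ell$, put $G=1$. For $\ell=\infty$, choose $G$ with $G'\in\mathcal S_\sigma$, $G(-\infty)=0$ and $G(+\infty)=1$. In both cases $G\in B_\sigma$, and $H-G$ belongs to the space $c_0(X)$ of functions on $X$ vanishing at infinity.

**Lemma 1 (Regular competitors suffice).** *The infimum in (5) is unchanged if $F$ is restricted to the functions $b_0+b_1G+f$ with $b_0,b_1\in\mathbb R$ and $f\in\mathcal S_\sigma$.*

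*Proof.* Let $F\in B_\sigma$. Pick nodes $t_0,t_1$ with $H(t_i)=i$, and put $b_0=F(t_0)$ and $b_1=F(t_1)-F(t_0)$. For $w:X\to[0,1]$, define

$$F_w=wF+(1-w)(b_0+b_1H).$$

Each value $F_w(t)$ is a convex combination of values of $F$ at two nodes where $H$ equals $H(t)$. Neither oscillation can increase, so $C_\varepsilon(F_w)\le C_\varepsilon(F)$.

Apply (16) to $F-b_0-b_1G$, and let $w_n=\mathbf 1_{[-n,n]}$. The functions $b_0+b_1G+f_n-F_{w_n}$ lie in $c_0(X)$, are uniformly bounded, and tend to zero pointwise. They therefore tend to zero weakly. By Mazur's lemma, they have convex combinations of arbitrarily small supremum norm. Such a combination has the form $b_0+b_1G+f-F_w$, with $f\in\mathcal S_\sigma$ and $0\le w\le1$. The claim follows because $C_\varepsilon$ is 4-Lipschitz in the supremum norm. □

For real $\mu\in\ell^1(X)$, write $\mu\perp B_\sigma$ if $\langle\mu,F\rangle=0$ for all $F\in B_\sigma$. By (16) and dominated convergence, it suffices to test $F\in\mathcal S_\sigma$. Thus $\mu\perp B_\sigma$ exactly when $\sum_t\mu(t)e^{it\theta}=0$ for $|\theta|\le\sigma$.

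**Lemma 2 (Attained dual).** $\Phi_\ell(s,0)=2\max\{\langle\mu,H\rangle:\|\mu\|_1\le1,\ \mu\perp B_\sigma\}$.

*Proof.* Centering the oscillation gives $\Phi_\ell(s,0)=2\inf_F\sup_X|H-F|$. This bounds $2\langle\mu,H\rangle$ from above for every feasible $\mu$. It also shows that $H-G$ has distance at least $\Phi_\ell(s,0)/2$ from $\mathcal S_\sigma$ in $c_0(X)$. By Hahn–Banach, this distance equals $\langle\mu,H-G\rangle$ for some $\mu$ of norm at most one that annihilates $\mathcal S_\sigma$. This $\mu$ also annihilates $B_\sigma$, which contains $G$. □

### B.2 Proof of Proposition 2

We prove (7) and (8). The criterion for a vanishing gap then follows from Theorem 1. Let $\ell=\infty$ and $0<s<1$, and put $\tau=\pi-\sigma=2\arccos s$. Since $\operatorname{sgn}=2H-1$ on $X$,

$$\Phi_\infty(s,0)=\inf_{F\in B_\sigma}\sup_X|\operatorname{sgn}-F|=\max_{0\ne\mu\perp B_\sigma}\frac{\langle\mu,\operatorname{sgn}\rangle}{\|\mu\|_1}.$$

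**Upper bound.** The odd function

$$F(t)=\frac1\pi\int_0^\sigma\frac{\sin t\theta}{\sin(\theta/2)}\,\mathrm d\theta$$

lies in $B_\sigma$; it is bounded by comparison with the sine integral. For $n\ge0$, we have $\pi F(n+\frac12)=\sigma+2\sum_{j=1}^n\sin(j\sigma)/j$. The inequalities of Fejér–Jackson (Jackson, 1911) and Turán (1938) state that

$$0\le\sum_{j=1}^n\frac{\sin j\sigma}{j}\le\pi-\sigma\qquad(0<\sigma<\pi).$$

Hence $|1-F(n+\frac12)|\le\tau/\pi$, which is the upper bound in (7).

**Lower bound and endpoint behavior.** By (15) and Poisson summation, the witnesses $\mu\perp B_\sigma$ are exactly

$$\mu(x+\tfrac12)=(-1)^xg(x+\tfrac12),\qquad g\in B_\tau\cap L^1.$$

Write $\hat g(\theta)=\int g(t)e^{-it\theta}\,\mathrm dt$. Fourier inversion and Abel summation give

$$\langle\mu,\operatorname{sgn}\rangle=2\sum_{x\ge0}(-1)^xg(x+\tfrac12)=\frac1{2\pi}\int_{-\tau}^\tau\frac{\hat g(\theta)}{\cos(\theta/2)}\,\mathrm d\theta.\tag{17}$$

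The choice $\hat g(\theta)=(1-|\theta|/\tau)_+$ has $g\ge0$ and $\|\mu\|_1=\hat g(0)=1$. It makes (17) at least $\tau/(2\pi)$, which completes (7).

For general $g$ and $\tau\to0$, the right side of (17) is $g(0)+O(\tau^3\|g\|_{L^1})$. Also,

$$\big|\|\mu\|_1-\|g\|_{L^1}\big|\le\|g'\|_{L^1}\le\tau\|g\|_{L^1}.$$

By scaling, the supremum of $g(0)/\|g\|_{L^1}$ is $\mathscr C\tau/\pi$. This proves the asymptotic formula in (8).

**The value at $s=1/\sqrt2$.** Here $\sigma=\pi/2$. Let $\mu$ be odd, with

$$\mu(\tfrac12)=1,\qquad\mu(2n+\tfrac32)=-\binom{1/2}{n+1}\quad(n\ge0),$$

and zero at the other positive nodes. For $|\theta|\le\pi/2$, the binomial series gives

$$\sum_{t>0}\mu(t)e^{it\theta}=2\cos(\theta/2)-\sqrt{2\cos\theta}.$$

This is real and $\mu$ is odd, so $\mu\perp B_{\pi/2}$. We have $\|\mu\|_1=4$ and $\langle\mu,\operatorname{sgn}\rangle=4-2\sqrt2$. Thus $\Phi_\infty(1/\sqrt2,0)\ge1-1/\sqrt2$.

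For the matching approximant we use an interpolation integral of the kind Bernstein used for $|t|^\alpha$. Let

$$g(t)=\prod_{n\ge0}\Big(1-\frac{t^2}{(2n+3/2)^2}\Big)=\frac{\Gamma(3/4)^2}{\Gamma(3/4+t/2)\,\Gamma(3/4-t/2)}.$$

The product shows that $|g(t)|\le\cosh(\pi|t|/2)$ on $\mathbb C$ and that $g(iy)>1$ for $y>0$. The reflection formula shows that $g$ is bounded on $\mathbb R$. Define

$$S(t)=\frac{2t}\pi\int_0^\infty\frac{1-g(t)/g(iy)}{t^2+y^2}\,\mathrm dy.$$

The integrand is entire in $t$. On $|t|\le R$ it is $O(e^{\pi R/2})$ for $y\le R+1$, by the maximum principle on $|t|=R+2$. For $y>R+1$ it is $O(e^{\pi R/2}(y-R)^{-2})$. Hence $S$ is odd, entire and of type at most $\pi/2$. For real $t>0$,

$$1-S(t)=\vartheta(t)g(t),\qquad\vartheta(t)=\frac{2t}\pi\int_0^\infty\frac{\mathrm dy}{g(iy)(t^2+y^2)}\in(0,1).$$

In particular, $S\in B_{\pi/2}$.

Put $E=(1-S(\frac12))/2>0$ and $F(t)=S(t)+\sqrt2E\sin(\pi t/2)$. We have $g(2n+\frac32)=0$ and $g(2n+\frac12)=\binom{-1/2}{n}g(\frac12)$. Therefore

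$$1-F(2n+\tfrac32)=(-1)^{n+1}E,\qquad1-F(2n+\tfrac12)=(-1)^n(r_n-E),$$

where $r_0=2E$ and $0\le r_n\le|\binom{-1/2}n|\le\frac12$ for $n\ge1$.

On the support of $\mu$, the error $\operatorname{sgn}-F$ has size $E$ and the sign of $\mu$. Pairing it with $\mu$ gives $4E=4-2\sqrt2$. Since $2E>\frac12$, we have $|r_n-E|\le E$ for all $n$. The uniform error is thus $E=1-1/\sqrt2$. □

## C PROOF OF THE LIMIT THEOREM

We first show that

$$\mathcal V^d_{\varepsilon_m}(h_k)\to\Phi_\ell(s,\varepsilon)\qquad\text{whenever }d/D\to s<\infty\text{ and }\varepsilon_m\to\varepsilon.\tag{18}$$

For the lower bounds, pass to a subsequence realizing the limit inferior, and let $p_m$ be optimal in (3). Since $\operatorname{osc}(h-p_m)\le1$, we may add a constant to ensure $|p_m|\le3/2$ on $\{0,\dots,m\}$. For the upper bounds we may assume $s>0$, because $\Phi_\ell(0,\varepsilon)=1$.

### C.1 Growing thresholds

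Let $k\to\infty$, and suppose first that $s<1$. Write $\Delta f(x)=2f(x)-f(x-1)-f(x+1)$ on $\mathbb Z$. Its Fourier multiplier is $4\sin^2(\theta/2)$. The ratio

$$\frac{a_{k+x}^2}{a_k^2}=\Big(1+\frac xk\Big)\Big(1-\frac x{N-k}\Big)\tag{19}$$

tends to one for each fixed $x$. It is at most $1+|x|$ whenever $0\le k+x\le N$.

**Lower bound.** Along a further subsequence, $p_m(k+x)\to f(x)$ for every $x\in\mathbb Z$. Let $P=\operatorname{diag}(p_m)$ and $\operatorname{ad}_JP=JP-PJ$. By (13), $e^{itJ}Pe^{-itJ}$ is a trigonometric polynomial in $t$ of degree at most $2d$. Its operator norm is at most $3/2$. Bernstein's inequality, applied between any two unit vectors, gives

$$\|\operatorname{ad}_J^{\,2r}P\|\le\tfrac32(2d)^{2r}\qquad(r\ge1).$$

Divide by $a_k^{2r}$ and take the diagonal entry at $k+x$. This entry involves only indices within $2r$ of $k+x$. By (19), it converges to the corresponding entry of $(\operatorname{ad}_U+\operatorname{ad}_{U^{-1}})^{2r}\operatorname{diag}(f)$, where $U$ is the shift on $\mathbb Z$.

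The maps $\operatorname{ad}_U$ and $\operatorname{ad}_{U^{-1}}$ commute, and their product sends $\operatorname{diag}(f)$ to $\operatorname{diag}(\Delta f)$. Only the middle term of the binomial expansion contributes to the diagonal. The limit is therefore $\binom{2r}r\Delta^rf(x)$. Since $2d/a_k\to4s$ and $\binom{2r}r\ge4^r/(2r+1)$,

$$\|\Delta^rf\|_\infty\le\tfrac32(2r+1)(4s^2)^r.\tag{20}$$

Let $T$ be the distribution on the circle with coefficients $f$. Take a smooth $\varphi$ supported where $|\sin(\theta/2)|\ge s'>s$. The function $\varphi/(4\sin^2(\theta/2))^r$ has $C^2$ norm $O(r^2(4s'^2)^{-r})$, so the $\ell^1$ norm of its Fourier coefficients obeys the same bound. Pairing these coefficients with $\Delta^rf$ gives

$$|\langle T,\varphi\rangle|=O\big(r^3(s/s')^{2r}\big)\to0\qquad(r\to\infty).$$

Thus $T$ is supported in $[-\sigma,\sigma]$. Formula (15) gives $F\in B_\sigma$ with $F(x+\frac12)=f(x)$. Oscillation is lower semicontinuous under pointwise convergence, so

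$$\Phi_\infty(s,\varepsilon)\le C_\varepsilon(F)\le\liminf\mathcal V^d_{\varepsilon_m}(h_k).$$

**Upper bound.** Take $F$ of the form in Lemma 1, and set $f(x)=F(x+\frac12)$. The function $F(t)-F(t-1)$ lies in $\mathcal S_\sigma$. Hence $\nabla f$ decays faster than every power, and its Fourier series is supported where $|\sin(\theta/2)|\le s'$, for some $0<s'<s$. By Parseval's identity, $\|\Delta^rf\|_2\le A(4s'^2)^r$ for all $r\ge1$, with $A$ independent of $r$.

Put $f_m(x)=f(x-k)$ on $\{0,\dots,m\}$. The operator $L$ acts through first differences. So (19) and dominated convergence give, for each fixed $r\ge1$,

$$\|(L/a_k^2)^rf_m\|_2\to\|\Delta^rf\|_2.$$

All eigenvalues of $L$ on the kernel of $\Pi_d$ exceed $d^2$. Consequently,

$$\limsup_m\|f_m-\Pi_df_m\|_2\le\lim_m\Big(\frac{a_k^2}{d^2}\Big)^r\|(L/a_k^2)^rf_m\|_2\le A(s'/s)^{2r}.$$

Letting $r\to\infty$ shows that $\|f_m-\Pi_df_m\|_\infty\to0$. Using $\Pi_df_m$ in (3) gives $\limsup\mathcal V^d_{\varepsilon_m}(h_k)\le C_\varepsilon(F)$. Lemma 1 now yields (18).

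**The case $s\ge1$.** The limit inferior is at least $\varepsilon$ by (4). For every $s'<1$, monotonicity in $d$ bounds the limit superior by $\Phi_\infty(s',\varepsilon)\le\varepsilon+2\Phi_\infty(s',0)$. This tends to $\varepsilon$ as $s'\uparrow1$, by (7).

### C.2 Fixed thresholds

Let $k=\ell$. Then $2d/\sqrt m\to\sigma$. Put $t_{m,x}=\sqrt m\arcsin\sqrt{x/m}$, so that $t_{m,x}\ge\sqrt x$ and $t_{m,x}\to\sqrt x$ for fixed $x$.

**Lower bound.** Coppersmith & Rivlin (1992) proved that, for large $m$, a polynomial of degree at most $A\sqrt m$ that is bounded by one on $\{0,\dots,m\}$ is bounded on $[0,m]$ by a constant depending only on $A$. The functions

$$F_m(t)=p_m\big(m\sin^2(t/\sqrt m)\big)\in B_{2d/\sqrt m}$$

are therefore uniformly bounded on $\mathbb R$. By the growth bound in Appendix B and Montel's theorem, a subsequence converges locally uniformly to some even $F\in B_\sigma$. Then $p_m(x)=F_m(t_{m,x})\to F(\pm\sqrt x)$. As before, $C_\varepsilon(F)\le\liminf\mathcal V^d_{\varepsilon_m}(h_k)$.

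**Upper bound.** Take $F=b+f$ as in Lemma 1. Passing to the even part does not increase $C_\varepsilon$, so assume $f$ is even. Define

$$F_m(t)=b+\sum_{j\in\mathbb Z}f(t+j\pi\sqrt m).$$

The Fourier support of $f$ lies strictly inside $(-\sigma,\sigma)$. By Poisson summation, for large $m$, $F_m$ is a cosine polynomial of degree at most $d$ in $2t/\sqrt m$. Thus $F_m(t)=p(m\sin^2(t/\sqrt m))$ for a polynomial $p$ of degree at most $d$.

Rapid decay of $f$ gives $F_m-F\to0$ uniformly on $[0,\pi\sqrt m/2]$. Also $F(t_{m,x})-F(\sqrt x)\to0$ uniformly in $x$: for bounded $x$ this follows from continuity, and for large $x$ both terms are close to $b$. Hence $\max_{0\le x\le m}|p(x)-F(\sqrt x)|\to0$. By (3) and Lemma 1, this proves (18).

### C.3 Attainment, continuity and uniformity

Every parameter triple $(\ell,s,\varepsilon)$ is the limit of a sequence of finite instances. The function produced by the lower bound then attains (5).

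Suppose $(s_j,\varepsilon_j)\to(s,\varepsilon)$. By (18), we can choose instances with $m_j\to\infty$, $k_j\to\ell$ and $|d_j/D_j-s_j|\le1/j$, whose gaps at tolerance $\varepsilon_j$ are within $1/j$ of $\Phi_\ell(s_j,\varepsilon_j)$. Applying (18) to this sequence proves continuity.

If (6) were not uniform, it would fail along a sequence with $\varepsilon_m\to\varepsilon$ and $d/D\to s\in[0,\infty]$. Finite $s$ is excluded by (18) and continuity. If $s=\infty$, both sides tend to $\varepsilon$, by (4), (14) and the resulting bound $\Phi_\ell(s',0)\le1/s'$. This proves Theorem 1. □

## D PROOF OF THE EXPONENT BOUNDS

Since $D\le n<N$, we have $c:=N-2k=\sqrt{N^2-D^2}>0$. The function $\gamma$ is increasing, and

$$\cosh\gamma(u)=\frac c{\sqrt{N^2-u^2}},\qquad\frac{\sqrt{u^2-D^2}}N\le\gamma(u)\le\operatorname{artanh}\frac uN.\tag{21}$$

### D.1 Upper bound

The functions $u_j(x)/a_x$ are the orthonormal polynomials, of degree $j-1$, for the weight $x(N-x)$ on $\{1,\dots,m\}$. They are Hahn polynomials with both parameters equal to one. Their recurrence (Koekoek et al., 2010, §9.5) reads

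$$(4x-2N)u_j(x)=b_{j+1}u_{j+1}(x)+b_ju_{j-1}(x),\qquad b_j^2=(N^2-j^2)\,\frac{j^2-1}{j^2-1/4},$$

with $u_0=u_N=0$. Put $y_j=|u_j(k)|$ and $\bar b_j=\sqrt{N^2-j^2}\ge b_j$. Then

$$2c\,y_j\le\bar b_{j+1}y_{j+1}+\bar b_jy_{j-1}.$$

We claim that $y_j\le e^{-\gamma(j)}y_{j-1}$ for $D\le j\le m$, and argue by downward induction. We have $\bar b_{j+1}y_{j+1}\le\bar b_je^{-\gamma(j)}y_j$. For $j=m$ the left side is zero. For $j<m$ this follows from the induction hypothesis, since $\bar b_je^{-\gamma(j)}$ decreases in $j$. Substituting $2c=\bar b_j(e^{\gamma(j)}+e^{-\gamma(j)})$ proves the claim.

The tails $Y_j=(\sum_{i\ge j}y_i^2)^{1/2}\le1$ therefore satisfy $Y_j\le e^{-\gamma(j)}Y_{j-1}$ in the same range. By (14),

$$\mathcal V_0^d(h_k)\le Y_n\le\exp\Big(-\sum_{j=\lceil D\rceil}^n\gamma(j)\Big)\le e^{-I(n)}.$$

### D.2 Lower bound

**A second formula for the exponent.** For $D\le t<N$ and real $0<x\le k$, put $\alpha_t(x)=\operatorname{arcosh}(t/(2a_x))$. This is nonnegative and decreasing in $x$. Let

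$$\psi(y)=\int_0^y\operatorname{artanh}u\,\mathrm du=\tfrac12\big[(1+y)\log(1+y)+(1-y)\log(1-y)\big],$$

and note that $\psi(y)\le y^2$ on $[0,1]$.

Replace $k$ by the real variable $x$ in (9). By (21), the integrand has $x$-derivative $-2/\sqrt{u^2-4a_x^2}$, and it vanishes at the lower endpoint $u=2a_x$. The integral therefore has $x$-derivative $-2\alpha_t(x)$. At $x=0$ it equals $N\psi(t/N)$. Hence

$$I(t)=N\psi(t/N)-2\int_0^k\alpha_t(x)\,\mathrm dx.\tag{22}$$

**Eigenvectors at the threshold.** Let $\lambda\ge D$ be an eigenvalue of $J$. We claim that

$$R_x:=\frac{v_\lambda(x)}{v_\lambda(x-1)}\ge e^{\alpha_\lambda(x)}\qquad(1\le x\le k).$$

First, $R_1=\lambda/a_1=2\cosh\alpha_\lambda(1)$. Next, $a_xe^{-\alpha_\lambda(x)}$ increases in $x$, so induction gives

$$a_{x+1}R_{x+1}=\lambda-\frac{a_x}{R_x}\ge\lambda-a_{x+1}e^{-\alpha_\lambda(x+1)}=a_{x+1}e^{\alpha_\lambda(x+1)}.$$

In particular, $v_\lambda>0$ on $\{0,\dots,k\}$, and

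$$v_\lambda(k-1)v_\lambda(k)\ge v_\lambda(0)^2\exp\Big(2\int_1^k\alpha_\lambda(x)\,\mathrm dx\Big).$$

The standard Stirling bound for binomial coefficients gives $v_\lambda(0)^2\ge(2m)^{-1/2}e^{-m\psi(\lambda/m)}$. Two corrections are needed to match (22). Since $\operatorname{arcosh}y\le\log2y$ and $a_x^2\ge Nx/2$ on $[0,1]$,

$$2\int_0^1\alpha_\lambda(x)\,\mathrm dx\le\int_0^1\log\frac{2\lambda^2}{Nx}\,\mathrm dx=\log\frac{2e\lambda^2}N.$$

Since $\lambda^2\ge N$ and $M^2-\lambda^2\ge N(M-m)$ for $m\le M\le N$,

$$m\psi(\lambda/m)-N\psi(\lambda/N)=\frac12\int_m^N\log\Big(1+\frac{\lambda^2}{M^2-\lambda^2}\Big)\mathrm dM\le\frac12\log\frac{2e\lambda^2}N.$$

Combining these estimates with (22) gives

$$v_\lambda(k-1)v_\lambda(k)\ge(2N)^{-1/2}\Big(\frac{2e\lambda^2}N\Big)^{-3/2}e^{-I(\lambda)}.\tag{23}$$

**A window of eigenvalues.** Put $\Lambda=n^2/N\ge2$. Let $W$ be the set of eigenvalues of $J$ in the interval $[n,n+2N/n]\subseteq[n,2n]$. If this interval ends at or below $m$, it contains at least $\lfloor N/n\rfloor$ eigenvalues. Otherwise it contains $m$, and $2n\ge N$. In both cases $|W|\ge N/(2n)$.

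For $\lambda\in W$,

$$I(\lambda)-I(n)\le4\log(32\Lambda).\tag{24}$$

Indeed, if $n\le N/4$, then $\gamma\le4n/N$ on $[n,\lambda]$ by (21), so the difference is at most $8$. If $n>N/4$, then $\lambda-n\le8$ and $\gamma\le\frac12\log(2N)\le\frac12\log(32\Lambda)$ on $[n,\lambda]$.

**The witness.** Let $\phi_\pm=\sum_{\lambda\in W}v_{\pm\lambda}$. Both vectors have squared norm $|W|$. By (13), $\langle\phi_+,p\,\phi_-\rangle=0$ whenever $\deg p\le d$. Hence (3) and Cauchy–Schwarz give

$$\tfrac12|W|\,\mathcal V^d_0(h_k)\ge|\langle\phi_+,h\,\phi_-\rangle|.$$

The commutator of $J$ with $\operatorname{diag}(h)$ has only two nonzero entries: $a_k$ at $(k-1,k)$ and $-a_k$ at $(k,k-1)$. Therefore

$$(\lambda+\nu)\langle v_\lambda,h\,v_{-\nu}\rangle=(-1)^ka_k\big[v_\lambda(k-1)v_\nu(k)+v_\lambda(k)v_\nu(k-1)\big].$$

For $\lambda,\nu\in W$, all these terms have the same sign. By the arithmetic–geometric mean inequality, the bracket is at least $2\min_{\lambda\in W}v_\lambda(k-1)v_\lambda(k)$. Now use $\lambda+\nu\le4n$, $D\ge\sqrt{2N}$, (23) and (24):

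$$\mathcal V^d_0(h_k)\ge\frac{|W|D}{2n}\min_{\lambda\in W}v_\lambda(k-1)v_\lambda(k)\ge\frac{e^{-I(n)}}{4\Lambda\,(8e\Lambda)^{3/2}(32\Lambda)^4}\ge2^{-29}\Lambda^{-7}e^{-I(n)}.$$

This proves Theorem 2. □

## E PROOF OF THE SHARP AUDIT COST

### E.1 Fixed budgets

The curve $\Phi_\ell(\cdot,0)$ is continuous and nonincreasing, starts at one, and tends to zero. Given Theorem 1, part (a) of Corollary 1 follows from the next lemma.

**Lemma 3 (Strict decrease).** *The curve $\Phi_\ell(\cdot,0)$ is strictly decreasing on $[0,\infty)$ for finite $\ell$, and on $[0,1)$ for $\ell=\infty$.*

*Proof.* Suppose it takes the same value $2E$ at $s<s'$, with corresponding types $\sigma<\sigma'$. By attainment, some $F\in B_\sigma$ has a residual $R=H-F$ with $\sup_X|R|=E$.

We have $E>0$. For $\ell=\infty$ this follows from (7). For finite $\ell$, $E=0$ would force $F-1$ to vanish at every $\sqrt x$ with $x\ge\ell$. Jensen's formula would then give $F\equiv1$, contrary to $F(0)=0$.

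Let $\mu$ be optimal in Lemma 2 for $\sigma'$. Then $\langle\mu,R\rangle=\langle\mu,H\rangle=E$. It follows that $R\mu=E|\mu|$ at every node, and that $\mu(y)\ne0$ at some node $y$ with $H(y)=1$.

We use the following observation: *if $Q\in B_\sigma$ and $Q\mu\ge0$ outside a finite set $Z\subset X$, then $Q\mu=0$ outside $Z$.* To prove it, let $w(t)=\prod_{z\in Z}\sin^2(\eta(t-z))$. For small $\eta>0$ outside a countable set, $w$ is positive on $X\setminus Z$ and $wQ\in B_{\sigma'}$. Then $\langle\mu,wQ\rangle=0$ is a sum of nonnegative terms, so each term vanishes.

For finite $\ell$, take $Q=1-F$ and $Z=\{t\in X:H(t)=0\}$. The observation gives $E|\mu(y)|=0$, a contradiction.

For $\ell=\infty$ and an integer $j\ge1$, take $Q(t)=F(t+j)-F(t)$ and $Z=X\cap(-j,0)$. Outside $Z$,

$$Q(t)\mu(t)=E|\mu(t)|-R(t+j)\mu(t)\ge0.$$

Hence $F(y+j)=F(y)$ for all $j\ge1$. By Carlson's theorem, an entire function of type below $\pi$ that vanishes on the nonnegative integers is zero. So $F$ is constant and $2E\ge1$. This contradicts (7) at $s'>0$. □

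### E.2 Vanishing budgets

Write $t=t_\rho$. If $\lceil t\rceil\le m$, then $I(t)=\log(1/\rho)$, and Theorem 2 gives $d_\rho\le\lceil t\rceil-1$. Otherwise $d_\rho\le m<t$. Thus $d_\rho\le t$ in all cases.

Next, $t^2/N\to\infty$. Indeed, either $t=N$, or $\log(1/\rho)=I(t)\le t^2/N$ by (22).

Suppose that $d_\rho\le(1-\eta)t$ along a subsequence, for some fixed $\eta\in(0,1)$. After passing to a further subsequence, one of two cases holds.

**Case 1: $t\le(1+\eta)D$.** Then $D^2/N\to\infty$, so $\kappa\to\infty$. Also $d_\rho\le(1-\eta^2)D$. Theorem 1 and (7) keep $\mathcal V^{d_\rho}_0(h_k)$ bounded away from zero, contrary to $\rho\to0$.

**Case 2: $t>(1+\eta)D$.** Define $\xi>0$ by $1-3\xi=1/(1+\eta)$, and let $n=\lfloor(1-2\xi)t\rfloor\le m$. For large $m$,

$$n-1\ge(1-3\xi)t\ge\max\{D,d_\rho\}.$$

For $u\ge(1-2\xi)t$, (21) gives $\gamma(u)\ge(u-D)/N\ge\xi t/N$. Hence $I(t)-I(n)\ge2\xi^2t^2/N$. Since $e^{-I(t)}\ge\rho$, Theorem 2 yields

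$$\mathcal V^{n-1}_0(h_k)\ge2^{-29}(t^2/N)^{-7}e^{2\xi^2t^2/N}\rho>\rho$$

for large $m$. This contradicts $n-1\ge d_\rho$ and proves (11).

Finally, we derive (12). By (21) and (22),

$$\frac1N\int_D^t\sqrt{u^2-D^2}\,\mathrm du\le I(t)\le N\psi(t/N).$$

If $\log(1/\rho)\ll\kappa$, then $I(t)=o(D^2/N)$, and the left inequality forces $t\sim D$. If $\kappa\ll\log(1/\rho)\ll m$, the two inequalities force $D\ll t\ll N$. Both outer expressions are then asymptotic to $t^2/(2N)$, so $t\sim\sqrt{2m\log(1/\rho)}$. □
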